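# A Speed Limit for Discretized Diffusions with Given Heavy-Tailed Stationary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density $\pi$ on $\mathbb R$ with tails of order $|x|^{-\nu-1}$ is stationary for uniformly ergodic diffusions with $\sigma^2$ of order $|x|^{2+r}$, $0<r<\nu$. We ask how large $r$ can be before a discretization with step $h$ loses accuracy. For smooth coefficients with power-law asymptotics and $2r>\nu+1$, no Gaussian scheme which follows the Euler step to first order out to a radius of order $h^{-1/r}$ has stationary bias $O(h)$. For a class of damped schemes of Ozaki type, under an explicit stability condition, we find the leading term of the bias in total variation. Its exact order is $h^{(\nu+1)/r-1}$ for symmetric models with $2r>\nu+1$. It is $h^{\nu/r-1}$ when $2r>\nu$, unless the two tails are in one exceptional proportion. Up to these thresholds the bias is $O(h)$. The loss is caused by rare long moves, and when $r\le\nu-1$ refusing these moves restores first order.

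KEYWORDS: Markov chain Monte Carlo, tempered Langevin diffusions, uniform ergodicity, heavy tails, local linearization, stationary bias, order reduction

AMS Subject Classifications: 60J05, 60J60, 65C30

## 1 Introduction

Stramer and Tweedie [19] showed that a heavy-tailed density $\pi$ can be simulated by a diffusion which converges uniformly in its starting point, provided $\sigma^2$ grows faster than quadratically. These processes are now well understood [15, 4, 11], and in continuous time there seems to be no reason to restrain $\sigma$ until the process explodes.

In practice one runs a discretization, such as the chain $D_h$ of [19], whose stationary law $\pi_h$ differs from $\pi$. We ask here how fast the diffusion can be made before this difference ceases to be of order $h$, and what it looks like afterwards.

For the stable damped schemes defined below, on $\mathbb R$, and for symmetric models with power-law tails, the bias is $O(h)$ in total variation if and only if
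$$\sigma^2(x)=O\big(x^2/\sqrt{\pi(x)}\,\big),\qquad |x|\to\infty .$$
Past this limit the order is fractional, and it can be arbitrarily close to zero. If the tails are unbalanced the limit is reached earlier. The chain then jumps from one tail to the other and returns through the center, so that it carries a stationary current although the diffusion is reversible. In both cases we identify the leading term of $\pi_h-\pi$. We also answer in the negative the question on unbounded test functions left open after Theorem 8.1 of [19].

First order bias is classical for regular coefficients [20, 9], and we use the Poisson equation as in [9]. For superlinear noise the closest result we know is that of Liu and Liu [8]. They prove first order for tamed, projected and backward Euler schemes, in any dimension, for $C^4$ test functions. They assume contractivity and a moment condition which here would force $\nu>5r+1$. Their schemes differ from ours and we treat only one dimension, but we need no contractivity, allow measurable test functions, and locate the exact point at which first order fails.

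Other related work concerns tails and boundaries. Discretization can alter stationary tails [1], although the unadjusted Langevin algorithm preserves a polynomial tail index [3]. Boundaries are known to reduce the strong order for square-root processes [5], and to produce a bias of order $h|\log h|$ for a sticky version of them [17].

## 2 Fast diffusions and their discretizations

Write $a=\sigma^2$ and $\langle x\rangle=(1+x^2)^{1/2}$. We consider
$$dX=b(X)\,dt+\sigma(X)\,dW,\qquad b=\frac{(a\pi)'}{2\pi},\tag{1}$$
with generator $\mathcal Lu=(a\pi u')'/2\pi$. We assume throughout that the probability density $\pi$ and the function $a$ are smooth and positive, and that for some $0<r<\nu$ and $c_\pm,A_\pm>0$,
$$|x|^{\nu+1}\pi(x)\to c_\pm,\qquad |x|^{-r-2}a(x)\to A_\pm,\qquad x\to\pm\infty .\tag{2}$$
We also assume that the $j$th derivatives of the two functions in (2) are $o(|x|^{-j})$ for $1\le j\le5$.

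Put $d=\nu-r>0$ and $q=d-1$. Then as $|x|\to\infty$,
$$\frac{xb(x)}{a(x)}\to-\frac q2,\qquad \mathcal L\langle x\rangle^t=\big(\tfrac12t(t-d)+o(1)\big)\,a(x)|x|^{t-2}.\tag{3}$$
The scale function $p(x)=\int_0^x(a\pi)^{-1}$ grows like $|x|^d$, so $X$ does not explode. The case $t=-r$ of (3) gives a bounded drift function, and hence uniform ergodicity as in [19, Theorem 3.1].

We write $\|\mu\|_V=\sup_{|f|\le V}|\mu(f)|$, omitting $V$ when $V\equiv1$. Constants $c,C$ are positive and do not depend on $h$ or $x$, and $h$ is small unless we say otherwise. Set
$$R=h^{-1/r},\qquad z=h\langle x\rangle^r,\qquad \bar z=\min(z,1),\qquad \alpha_0=\frac\nu r-1,\qquad\alpha_1=\frac{\nu+1}r-1 .$$
An Euler step from $x$ has size about $\sqrt z\,\langle x\rangle$, so $R$ is the radius at which a step becomes comparable with $|x|$. Note that $h^{-1}R^{-\nu}=h^{\alpha_0}$ and $h^{-1}R^{-\nu-1}=h^{\alpha_1}$.

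A Gaussian scheme $Q(x,\cdot)=Q_h(x,\cdot)=\mathcal N(\mu_h(x),s_h^2(x))$ is called *consistent* if, for some $z_0>0$,
$$|\mu_h(x)-x-hb(x)|\le Cz^2\langle x\rangle,\qquad|s_h^2(x)-ha(x)|\le Cz^2\langle x\rangle^2\qquad\text{when }z\le z_0 .\tag{4}$$
Nothing is required when $z>z_0$. The scheme is called *damped* if
$$\mu_h=x+hb\,\phi(h\lambda),\qquad s_h^2=ha\,\psi(h\lambda),\tag{5}$$
where

(i) $\lambda$ is continuous and $\lambda(x)\sim a(x)/x^2$ as $|x|\to\infty$;

(ii) $\phi,\psi$ are $C^1$, $\psi>0$ and $\phi(0)=\psi(0)=1$;

(iii) $u\phi(u)\to\phi_\infty\in[0,\infty)$ and $u\psi(u)\to\psi_\infty\in(0,\infty)$ as $u\to\infty$.

A damped scheme is consistent, and for all $x$ it satisfies
$$|\mu_h(x)-x|\le C\bar z\langle x\rangle,\qquad c\bar z\langle x\rangle^2\le s_h^2(x)\le C\bar z\langle x\rangle^2 .\tag{6}$$
We call the model *symmetric* if $\pi$, $a$ and $\lambda$ are even.

**Example 1 Local linearization and taming**

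Following Ozaki [14], the chain $D_h$ of [19, Proposition 5.1] freezes $b(x)/x$ and $\sigma(x)$, and runs the resulting Ornstein–Uhlenbeck process for time $h$. Thus
$$\mu_h=xe^{hb/x},\qquad s_h^2=\frac{xa}{2b}\big(e^{2hb/x}-1\big).$$
Whenever we discuss $D_h$ we assume $q>0$ and $b(0)=0$. Then $D_h$ is damped, with $\lambda=-2b/qx$, $\phi(u)=\varphi(qu/2)$ and $\psi(u)=\varphi(qu)$, where $\varphi(u)=(1-e^{-u})/u$.

Linearizing $b$ along its tangent [18], with $\sigma$ frozen, also gives a damped scheme when $q>0$. So does taming in the style of [16], with $\lambda\ge0$ and $\phi(u)=\psi(u)=1/(1+cu)$ for $u\ge0$. □

**Example 2 The $t$ distribution**

Let $\pi\propto(n+x^2)^{-(n+1)/2}$ and $a=(n+x^2)^\theta$, where $1<\theta<(n+1)/2$. Then $\nu=n$, $r=2\theta-2$, $q=n+1-2\theta$ and $b=-\frac q2x(n+x^2)^{\theta-1}$. □

Let $Y$ have law $Q(x,\cdot)$, and let $I_x=\{y:|y-x|\le\langle x\rangle/2\}$. We call the event $B=\{Y\notin I_x\}$ a *long move*. The kernel which refuses long moves is
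$$\tilde Qu(x)=u(x)+E[u(Y)-u(x);B^c].$$

**Lemma 2.1** *For a consistent scheme and all sufficiently small $z$, we have for each $k,n\ge0$*
$$E[\langle Y\rangle^k;B]\le C\bar z^n\langle x\rangle^k,\qquad Q(x,dy)\le C\bar z^nR^{-1}dy\quad\text{off }I_x .\tag{7}$$
*If moreover $|u^{(j)}|\le U\langle x\rangle^{-j}$ on $I_x$ for $1\le j\le4$, then*
$$|\tilde Qu-u-h\mathcal Lu|(x)\le CUz^2 .\tag{8}$$
*For a damped scheme (7) holds for all $x$.*

**Proof** The variable $(Y-x)/\langle x\rangle$ is normal, with mean $O(z)$ and variance of exact order $z$. Its moments on $B$, and its density there, are therefore $O(e^{-c/z})$. Since $\langle x\rangle=z^{1/r}R$, this gives (7). For a damped scheme the remaining $x$ are covered by (6).

By (4) and (7), the first four moments of $Y-x$ on $B^c$ are $hb$, $ha$, $0$, $0$, with an error $O(z^2\langle x\rangle^j)$ in the $j$th. Taylor's formula now gives (8). □

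## 3 Stability and tails of the discretized chain

For a damped scheme, the mean and variance of $Y/x$ converge as $|x|\to\infty$ to those of
$$M=1-\tfrac q2\phi_\infty+\sqrt{\psi_\infty}\,Z,\qquad Z\sim\mathcal N(0,1).$$
The convergence is uniform over $h\le1$ as $|x|/R\to\infty$. We call the scheme *stable* if $E\log|M|<0$. By convexity there is then a unique $\kappa>0$ with $E|M|^\kappa=1$.

Far from the center the chain thus resembles an autoregression with ARCH errors. The first two parts of the next theorem adapt familiar facts about such models [7, 13, 2]. What matters here is that $M$ does not depend on $h$.

**Theorem 3.1** *Consider a damped scheme.*

(i) *If $E\log|M|>0$, the chain is transient for every $h>0$.*

(ii) *If the scheme is stable, the chain is geometrically ergodic for every $h>0$, and $\pi_h(|x|^k)$ is finite for $0<k<\kappa$ and infinite for $k>\kappa$.*

(iii) *If the scheme is stable and $k>\kappa$, then $\int Q_h^{\lfloor t/h\rfloor}(x,dy)|y|^k\to\infty$ as $h\to0$, for every $x$ and $t>0$.*

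**Proof** (i) Choose $s\in(0,1)$ with $E|M|^{-s}<1$. For large $K$ the function $\min(|x|^{-s},K^{-s})$ is superharmonic. So from $|x|>K$ the chain reaches $[-K,K]$ with probability at most $(K/|x|)^s$. Being Lebesgue-irreducible, it is transient.

(ii) If $0<k<\kappa$, there are $\beta<1$ and $K\ge3$, which can be taken the same for all $h\le1$, such that
$$\int Q(x,dy)|y|^k\le\beta|x|^k,\qquad|x|\ge KR .\tag{9}$$
The kernel has a continuous positive density, so the chain is aperiodic and compact sets are small. Geometric drift towards a small set gives geometric ergodicity and integrability of the drift function [10, Theorems 15.0.1 and 14.3.7].

If $k>\kappa$, then (9) holds reversed with some $\beta>1$. By Jensen's inequality, $U=(|x|^k-(KR)^k)^+$ satisfies $QU\ge\beta U$ everywhere. Since $\pi_h(U)>0$, we must have $\pi_h(U)=\infty$.

(iii) By (6) and $\bar z\ge h$, from any $y$ the chain moves above $y+\sqrt h\langle y\rangle$ with probability at least $c$. Some number $n_1=O(h^{-1/2}\log R)$ of such moves take it from $x$ past $2KR$. Hence $Q^{\lfloor t/h\rfloor}U(x)\ge c^{\,n_1+1}\beta^{\lfloor t/h\rfloor-n_1}\to\infty$. □

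**Proposition 3.2** *For a damped scheme with $q\ge0$, stable or not, $\tilde Q$ is geometrically ergodic for every $h>0$, and satisfies (9) for $0<k<1$.*

**Proof** The multiplier is now $\tilde M$, equal to $M$ if $|M-1|\le1/2$ and to $1$ otherwise. Since $M$ is normal with mean at most one, $E\tilde M\le1$. By strict concavity $E\tilde M^k<1$, which gives (9). On $\{|x|\le K,\ |y-x|\le1/2\}$ the kernel has a density component bounded below, for every $K$. So the chain is irreducible and aperiodic, compact sets are small, and we conclude as before. □

**Example 2 (ctd.)** For $D_h$ we have $M=Z/\sqrt q$. The scheme is stable if $q>q_*$ and transient if $q<q_*$, where $q_*=\exp E\log Z^2\approx0.2807$.

Take $n=5$ and $\theta=5/2$, so that $q=1$ and $\kappa=2$, and let $V=1+|x|^3$. By [11, Theorem 2.3(3)], this diffusion converges to $\pi$ in the norm weighted by $1+|x|^k$ for every $0<k<\nu$. Yet Theorem 3.1(iii) gives
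$$\lim_{h\to0}\|Q_h^{\lfloor t/h\rfloor}(x,\cdot)-\pi\|_V=\infty\qquad\text{for every }t>0 .$$
So the limit (41) of [19] can fail for unbounded $V$ and superquadratic $\sigma^2$, even when $D_h$ is geometrically ergodic for all $h$. □

## 4 A lower bound for the bias

The exponents $\alpha_0$ and $\alpha_1$ have a simple interpretation. The mass near radius $R$ should be about $R^{-\nu}$, so long moves should occur at rate $h^{\alpha_0}$ per unit time. A fraction $1/R$ of them land in a given unit interval, giving the rate $h^{\alpha_1}$. To make this precise we perturb the scale function.

Let $S\ge1$ be smooth and equal to $|p|$ outside a compact interval $\mathcal C$. Then $S$ is of exact order $\langle x\rangle^d$, $\mathcal LS$ vanishes off $\mathcal C$, and
$$\pi(\mathcal LS)=\tfrac12[a\pi S']_{-\infty}^{\infty}=1 .$$
By (3) we may enlarge $\mathcal C$ so that $\mathcal L\langle x\rangle^\nu\ge c\langle x\rangle^{\nu+r}$ off $\mathcal C$.

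**Lemma 4.1** *Consider a consistent scheme. Given $C_1$, there are $H,\delta>0$, with $\delta$ as small as we wish, such that on $|x|\le2\delta R$ the functions $S_\pm=S\pm Hh\langle x\rangle^\nu$ satisfy $S/2\le S_\pm\le2S$ and*
$$\pm(\tilde QS_\pm-S_\pm-h\mathcal LS)\ge C_1z^2\langle x\rangle^d-Ch^2\mathbb 1_{\mathcal C}.$$

**Proof** We have $h\langle x\rangle^\nu=z\langle x\rangle^d$, so (8) gives
$$|\tilde QS_\pm-S_\pm-h\mathcal LS_\pm|\le C_2(1+Hz)z^2\langle x\rangle^d,$$
with $C_2$ independent of $H$. Off $\mathcal C$ we have $Hh^2\mathcal L\langle x\rangle^\nu\ge cHz^2\langle x\rangle^d$. Choose $H$ with $cH\ge C_1+2C_2$, and then $\delta$ so that $Hz$ is small on $|x|\le2\delta R$. □

**Theorem 4.2** *Suppose $2r>\nu+1$, so that $\alpha_1<1$. For any consistent Gaussian scheme and any invariant probabilities $\pi_h$ of it, $\|\pi_h-\pi\|\ge ch^{\alpha_1}$ for small $h$.*

**Proof** If $\pi_h(\mathcal LS)<1/2$ then $\|\pi_h-\pi\|\ge c$. So assume $\pi_h(\mathcal LS)\ge1/2$.

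Let $V=S_+\mathbb 1\{|x|\le2\delta R\}$ and $A=\{\delta R<|x|\le2\delta R\}$. If $|x|\le\delta R$ then $V=S_+$ on $I_x$, and so $QV\ge\tilde QS_+-2S\,P(B)$. Taking $C_1$ large and using (7), we get $QV-V\ge h\mathcal LS-Ch^2$ there. On $A$ we have $QV-V\ge-CR^d$, and elsewhere $QV-V\ge0$. Since $\pi_h(QV-V)=0$,
$$\pi_h(A)\ge chR^{-d}=cR^{-\nu}.$$

Now fix a nonzero $g\ge0$ in $C_c^\infty$. On its support $Qg-g\ge h\mathcal Lg-Ch^2$ by Lemma 2.1. Off its support $Qg-g\ge0=h\mathcal Lg$. On $A$, (4) gives $|\mu_h|\le CR$ and $cR\le s_h\le CR$, so that $Qg\ge c/R$. Therefore
$$0=\pi_h(Qg-g)\ge h\pi_h(\mathcal Lg)-Ch^2+cR^{-\nu-1}.$$
As $\pi(\mathcal Lg)=0$, we obtain $(\pi-\pi_h)(\mathcal Lg)\ge ch^{\alpha_1}-Ch$. □

**Remark** The proof uses only the two test functions $\mathcal LS$ and $\mathcal Lg$, which are smooth and compactly supported. The error is thus present in the center of the distribution, and no modification of the scheme on $\{z>z_0\}$ removes it.

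## 5 Upper bounds in total variation

In the next two lemmas, $P$ is either the kernel $Q$ of a stable damped scheme or the kernel $\tilde Q$ of Proposition 3.2. Its invariant law is $\pi_h$. We write $e=\pi_h-\pi$ and $n_0=1+\nu/r$.

**Lemma 5.1** *If $k>0$ is an exponent for which $P$ satisfies (9), then*
$$\pi_h(\bar z^{n_0})\le CR^{-\nu},\qquad\pi_h(|x|^k;|x|>R)\le CR^{k-\nu}.\tag{10}$$

**Proof** Use Lemma 4.1, and choose $\varepsilon>0$ so that $S_-\ge\varepsilon R^d$ on $\delta R\le|x|\le2\delta R$. Let $V=\min(S_-,\varepsilon R^d)$ on $|x|\le2\delta R$, and $V=\varepsilon R^d$ elsewhere. Then $0\le V\le C\langle x\rangle^d$, with $C$ independent of $C_1$.

Where $V=\varepsilon R^d$ we have $PV\le V$. At any other $x$ we have $|x|<\delta R$, and $V\le S_-$ on $I_x$ with equality at $x$. For $C_1$ large, (7) then gives
$$PV-V\le Ch-z^2\langle x\rangle^d=Ch-R^dz^{n_0}.$$
These points include an interval $|x|\le\delta'R$. Integrating against $\pi_h$ gives
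$$\pi_h(z^{n_0};|x|\le\delta'R)\le ChR^{-d}=CR^{-\nu}.$$
In particular $A'=\{\delta'R/2\le|x|\le\delta'R\}$ has mass $O(R^{-\nu})$.

If $\delta'R<|x|\le KR$, then by (6) the move satisfies $Y/x\in[2/3,3/4]$ with probability at least $c$, and such a move is not long. So $\sum_{i\le i_0}P^i(x,A')\ge c$ for a fixed $i_0$. By invariance, $\pi_h(\delta'R<|x|\le KR)\le CR^{-\nu}$.

Finally let $U=|x|^k\mathbb 1\{|x|>KR\}$. By (6), (7) and (9),
$$PU\le\beta U+CR^k\bar z^{n_0}\mathbb 1\{|x|\le KR\}.$$
Since $\pi_h(U)<\infty$, integration gives $\pi_h(U)\le CR^{k-\nu}$. Together these bounds prove (10). □

For integrable $f$, let $\mathcal Gf$ denote a function with
$$(\mathcal Gf)'(x)=2p'(x)\int_{-\infty}^x(f-\pi(f))\,\pi\,dy .\tag{11}$$
It solves $\mathcal L\mathcal Gf=f-\pi(f)$, and we define its second derivative at every point by this equation. Put $\mathcal J=P-\tilde Q$. Thus $\mathcal Jg(x)=E[g(Y)-g(x);B]$ if $P=Q$, and $\mathcal J=0$ if $P=\tilde Q$.

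The next lemma separates the effect of long moves from the usual first order error. It handles measurable $f$ by smoothing with a fixed number of steps of the chain.

**Lemma 5.2** *Fix $0\le k<\nu$ and let $W=\min(\langle x\rangle,R)^k$. For each $\varepsilon>0$ there are $N$ and $C$ such that, for small $h$ and all measurable $|f|\le W$, the function $g=\mathcal GP^Nf$ satisfies*
$$|g'|+\langle x\rangle|g''|\le CW\langle x\rangle^{-r-1},\tag{12}$$
$$|e(f)+h^{-1}\pi_h(\mathcal Jg)|\le\varepsilon\|e\|_W+C\pi(\bar zW).\tag{13}$$

**Proof** Constants may depend on $N$. Write $\tilde f=P^Nf$. By (6), $PW\le CW$ and $PW^2\le CW^2$, so $|\tilde f|\le CW$. The integral in (11) can be taken over the nearer tail, and since $k<\nu$ it is $O(W\langle x\rangle^{-\nu})$. This and the equation for $g$ give (12). In particular $g$ is bounded.

Let $T=\mathcal Lg-h^{-1}(\tilde Qg-g)$. Invariance gives $\pi_h(\tilde f)=\pi_h(f)$ and $\pi_h(Pg-g)=0$. Hence
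$$e(f)+h^{-1}\pi_h(\mathcal Jg)=e(T)+\pi(T)+(\pi P^N-\pi)(f).\tag{14}$$
By (12), $|\tilde Qg-g|\le C\bar zW\langle x\rangle^{-r}\le ChW$, so $|T|\le CW$ everywhere. Note also that $\pi(\bar zW)\ge cR^{k-\nu}$.

*Step 1: the term $e(T)$.* From $ag''/2=\tilde f-\pi(\tilde f)-bg'$ and (12), for $y\in I_x$,
$$\tfrac12a(x)\,[g''(y)-g''(x)]=\tilde f(y)-\tilde f(x)+O\big(W(x)|y-x|/\langle x\rangle\big).$$
Put $\tau=\sqrt{ha(x)}$ and $U=(Y-x)/\tau$. Taylor's formula with integral remainder gives, for small $z$,
$$|T(x)|\le2\int_0^1(1-t)\,E\big[U^2|\tilde f(x+t\tau U)-\tilde f(x)|;B^c\big]dt+C\sqrt z\,W(x).\tag{15}$$

Take any sequence of triples $(h,x,f)$ along which $z\to0$, and use the coordinate $u=(y-x)/\tau$. By (4) and (7), the one-step law from $u$ converges in total variation to $\mathcal N(u,1)$, locally uniformly in $u$. By induction the $N$-step law converges in the same sense to $\mathcal N(u,N)$.

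Moreover $W(x+\tau u)/W(x)\to1$ locally uniformly. This ratio is uniformly integrable under the $N$-step laws, because $P^NW^2\le CW^2$. Consequently, uniformly for bounded $u$,
$$\frac{|\tilde f(x+\tau u)-\tilde f(x)|}{W(x)}\le\|\mathcal N(u,N)-\mathcal N(0,N)\|+o(1)\le\frac{|u|}{\sqrt N}+o(1).$$
The left side is bounded when $x+\tau u\in I_x$. So (15) yields $\limsup|T(x)|/W(x)\le E|Z|^3/(3\sqrt N)<N^{-1/2}$.

Take $N\ge\varepsilon^{-2}$. There is then $z_1>0$ such that $|T|\le\varepsilon W$ on $\{z\le z_1\}$. By (10), the set $\{z>z_1\}$ has mass $O(R^{-\nu})$ under both $\pi$ and $\pi_h$. Hence
$$|e(T)|\le\varepsilon\|e\|_W+CR^{k-\nu}.$$

*Step 2: one Euler step applied to $\pi$.* Take a partition of unity $\chi_j(x)=\chi(\operatorname{arsinh}x-j)$, $j\in\mathbb Z$, where $\chi\ge0$ is smooth and supported on a compact interval. Put $\pi^j=\chi_j\pi$. On its support $\langle x\rangle$ is of order $\ell=e^{|j|}$. Let $t=h\ell^r$, and suppose that $t\le t_0$ for a small constant $t_0$.

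The rescaled functions
$$v(\xi)=\ell^{\nu+1}\pi^j(\ell\xi),\qquad\hat a(\xi)=\ell^{-r-2}a(\ell\xi),\qquad\hat b(\xi)=\ell^{-r-1}b(\ell\xi)$$
are bounded in $C^4$ on the support of $v$, where also $\hat a\ge c$. That support is bounded, and all these bounds are uniform in $j$. The Euler kernel $Q^E(x,\cdot)=\mathcal N(x+hb,ha)$ becomes the Euler kernel with coefficients $\hat b,\hat a$ and step $t$. With $s=\sqrt t$, it maps $v$ to
$$\Phi(s,y)=\int\frac{v(y+su)}{\sqrt{2\pi\hat a(y+su)}}\exp\Big(-\frac{(u+s\hat b(y+su))^2}{2\hat a(y+su)}\Big)du .$$

The substitution $u\to-u$ shows that $\Phi$ is even in $s$. The first four $s$-derivatives of the integrand are bounded by $Ce^{-cu^2}\mathbb 1\{y+su\in\operatorname{supp}v\}$. Hence
$$\Phi(s,\cdot)=v+t\hat{\mathcal L}^*v+O(t^2)\qquad\text{in }L^1(\langle y\rangle^kdy).\tag{16}$$
Here $\hat{\mathcal L}$ is the rescaled generator, and the coefficient of $t$ is identified by testing against $C_c^\infty$.

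*Step 3: the last term of (14).* By (4), the means of $Q(x,\cdot)$ and $Q^E(x,\cdot)$ differ by $O(z^{3/2})$ standard deviations, and their variances have ratio $1+O(z)$. With (7), this gives $\|P(x,\cdot)-Q^E(x,\cdot)\|_W\le CzW(x)$ for small $z$. Combining this with (16),
$$\|\pi^jP-\pi^j\|_W\le CtW(\ell)\ell^{-\nu}.\tag{17}$$
The right sides sum to at most $C\pi(\bar zW)$, and the blocks with $t>t_0$ contribute $O(R^{k-\nu})$. Thus $\|\pi P^N-\pi\|_W\le C\|\pi P-\pi\|_W\le C\pi(\bar zW)$.

*Step 4: the term $\pi(T)$.* The blocks with $t>t_0$ again contribute $O(R^{k-\nu})$. For any other block let $G=W(\ell)\ell^{-r}$. On the block, $T$ depends only on $g$ modulo constants on the union of the intervals $I_x$. By (12) we may therefore replace $g$ by a function $g_j$ with $|g_j|+\ell|g_j'|+\ell^2|g_j''|\le CG$ on all of $\mathbb R$.

The expectation of $g_j$ under a normal law is Lipschitz in the mean and in the variance, with constants $\sup|g_j'|$ and $\frac12\sup|g_j''|$. So (4) and (7) give $\tilde Qg_j=Q^Eg_j+O(t^2G)$ on the block. By (16) and integration by parts,
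$$\pi^j(Q^Eg_j-g_j-h\mathcal Lg_j)=O(t^2G\ell^{-\nu}).$$
Hence $|\pi^j(T)|\le Ch^{-1}t^2G\ell^{-\nu}=CtW(\ell)\ell^{-\nu}$. Summing as in Step 3 and returning to (14) proves (13). □

**Theorem 5.3** *Consider a stable damped scheme.*

(i) $\|\pi_h-\pi\|\le C(h+h^{\alpha_0})$.

(ii) *If the model is symmetric, then $\|\pi_h-\pi\|\le C(h+h^{\alpha_1})$.*

(iii) *If $\max(r,d)<k<\nu$, then $\|\pi_h-\pi\|_W\le CR^{k-\nu}$ for $W=\min(\langle x\rangle,R)^k$.*

**Proof** We apply Lemma 5.2 with $\varepsilon=1/2$ and take the supremum over $f$. By (7) and (10),
$$h^{-1}\pi_h(|\mathcal Jg|)\le Ch^{\alpha_0}(\sup g-\inf g).$$
For $k=0$ the oscillation of $g$ is bounded, by (12). Also $\pi(\bar z)\le h\pi(\langle x\rangle^r)\le Ch$, since $r<\nu$. This gives (i). In (iii) the oscillation is $O(R^{k-r})$ and $\pi(\bar zW)=O(R^{k-\nu})$, which gives the stated bound.

For (ii), let $g_0$ be any function with $|g_0|\le C\langle x\rangle^{-r}$. Using both parts of (7), and $\langle x\rangle^{-r}\bar z\le h$, we have for every $n$
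$$|\mathcal Jg_0|\le C\bar z^n\Big(h+R^{-1}\int_{-R}^R\langle y\rangle^{-r}dy\Big)\le C\bar z^n(R^{-1}+h\log R).\tag{18}$$
Since $R^{-\nu}\log R=o(h)$, (10) gives
$$h^{-1}\pi_h(|\mathcal Jg_0|)\le C(h+h^{\alpha_1}).\tag{19}$$
In a symmetric model $e$ is even, so we need only consider even $f$. Then $g$ is even and has the same limit at $\pm\infty$. By (12), we may apply (19) to $g_0=g-g(\infty)$. □

**Remark** Part (iii) and (10) show that $\|\pi_h-\pi\|_V\to0$ for $V=\langle x\rangle^k$ whenever $0\le k<\min(\nu,\kappa)$. By Theorem 3.1 this norm is infinite when $\kappa<k<\nu$.

## 6 The leading term of the bias

We now take a stable damped scheme and view it on the scale $x=R\xi$. As $h\to0$, the rescaled mean and variance converge locally uniformly on $\mathbb R_*=\mathbb R\setminus\{0\}$ to those of
$$\Gamma(\xi,\cdot)=\mathcal N\Big(\xi\big(1-\tfrac q2u\phi(u)\big),\ \xi^2u\psi(u)\Big),\qquad u=A_\pm|\xi|^r\ \text{ for }\pm\xi>0 .$$
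Let $\gamma(\xi,\cdot)$ be the density of this law. Fix $k$ as in Theorem 5.3(iii), and put
$$\omega(\xi)=\min(|\xi|^k,1),\qquad m_0(d\xi)=c_\pm|\xi|^{-\nu-1}d\xi,\qquad m_h(A)=R^\nu\pi_h(RA).$$

**Lemma 6.1** *If $\mu\ge0$ is a measure on $\mathbb R_*$ with $\mu\le\mu\Gamma$ and $\mu(\omega)<\infty$, then $\mu=0$.*

**Proof** Let $t=k-r\in(0,d)$. Expanding as in Lemma 2.1, with $|\xi|$ in place of $\langle x\rangle$ and $u$ in place of $z$, we have as $\xi\to0$
$$\int\Gamma(\xi,dy)|y|^t=|\xi|^t\big(1+\tfrac12t(t-d)u+O(u^2)\big)\le|\xi|^t-c|\xi|^k .\tag{20}$$
So for small $\delta$ the function $V=\min(|\xi|,\delta)^t$ satisfies $\Gamma V<V$ everywhere. On $|\xi|\ge\delta$ the inequality is strict because $\gamma>0$.

Let $V_\eta(\xi)=V(\xi)\zeta(\xi/\eta)$, where $0\le\zeta\le1$ is smooth, vanishes on $[-1,1]$, and equals one off $(-2,2)$. For $|\xi|\ge2\eta$ we have $\Gamma V_\eta-V_\eta\le\Gamma V-V$. For $|\xi|<2\eta$ a second order expansion gives $\Gamma V_\eta-V_\eta\le C|\xi|^k$, since $|V_\eta^{(j)}|\le C|\xi|^{t-j}$ near zero, uniformly in $\eta$.

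Now $\mu(V_\eta)$ is finite and at most $\mu(\Gamma V_\eta)$. Therefore
$$\mu(V-\Gamma V;|\xi|\ge2\eta)\le C\mu(\omega;|\xi|<2\eta).$$
Letting $\eta\to0$ gives $\mu=0$. □

**Proposition 6.2** *As $h\to0$, $m_h$ converges vaguely on $\mathbb R_*$ to the unique measure $m\ge0$ satisfying*
$$m\Gamma=m,\qquad|m-m_0|(\omega)<\infty .\tag{21}$$
*The constants*
$$\rho=\int\gamma(\xi,0)\,m(d\xi),\qquad J=\int_{\xi>0}\Gamma(\xi,\mathbb R_-)\,m(d\xi)-\int_{\xi<0}\Gamma(\xi,\mathbb R_+)\,m(d\xi)$$
*are finite, and $\rho>0$. Moreover $J=c_+j_+-c_-j_-$, where $j_\pm>0$ do not depend on $c_\pm$. If $A_+=A_-$ then $j_+=j_-$.*

**Proof** By (10), every sequence $h\to0$ has a subsequence along which $m_h$ converges vaguely, and the limit $m$ integrates $\min(|\xi|^{\nu+r},1)$. Along this subsequence,
$$R^\nu\pi_h(F_h)\to m(F)\tag{22}$$
whenever $|F_h|\le C\bar z^{n_0+1}$ and $F_h(R\xi)\to F(\xi)$ locally uniformly on $\mathbb R_*$, with $F$ continuous. Indeed, the two bounds in (10) control the regions near $\xi=0$ and $|\xi|=\infty$ respectively.

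Let $F\in C_c(\mathbb R_*)$. By (7) we may apply (22) to $Q[F(\cdot/R)]$, and we get $m(\Gamma F)=m(F)$. If also $|F|\le\omega$, then $|F(x/R)|\le R^{-k}W(x)$, and Theorem 5.3(iii) gives $|m(F)-m_0(F)|\le C$. So (21) holds.

If $m'$ also satisfies (21), Lemma 6.1 applies to $|m-m'|$. This proves uniqueness, and hence convergence and (22) as $h\to0$. Since $m_0(\omega)=\infty$, we have $m\ne0$ and $\rho>0$. The integrands in $\rho$ and $J$ are bounded and vanish faster than any power at zero, so both constants are finite.

Every positive pair $(c_+,c_-)$ can be obtained by altering $\pi$ while keeping $\nu,a,\lambda,\phi,\psi$. This changes neither $\Gamma$ nor $M$. By uniqueness, $m$ is additive and positively homogeneous in the pair. Hence $m=c_+m_++c_-m_-$ for invariant measures $m_\pm$, which are nonnegative as we see on letting $c_\mp\to0$. The measure $m_+$ satisfies (21) for the pair $(1,0)$. So it is nonzero on $\mathbb R_+$, and its restriction $\mu$ to $\mathbb R_-$ has $\mu(\omega)<\infty$.

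Let $j_+$ be the value of $J$ for $m_+$. Let $\Gamma_-$ be $\Gamma$ killed on leaving $\mathbb R_-$, and let $\iota$ be the restriction of $(m_+\mathbb 1_{\mathbb R_+})\Gamma$ to $\mathbb R_-$. This is a finite measure with a positive density, and $\mu=\iota+\mu\Gamma_-$.

Iterating, $\mu'=\mu-\sum_{i\ge0}\iota\Gamma_-^i$ is nonnegative, and $\mu'=\mu'\Gamma_-\le\mu'\Gamma$. Lemma 6.1 gives $\mu'=0$. Therefore
$$j_+=\iota(\mathbb R_-)-\sum_{i\ge0}\iota\Gamma_-^i\Gamma(\mathbb R_+)=\int\iota(d\xi)\,P_\xi(\text{the }\Gamma\text{-chain never enters }\mathbb R_+).$$

By (20) and $\Gamma(\xi,\mathbb R_+)=O(|\xi|^{k+1})$ as $\xi\uparrow0$, the function equal to $\min(|\xi|,\delta)^t$ on $\mathbb R_-$ and to $\delta^t$ on $\mathbb R_+$ is superharmonic for small $\delta$. The probability above is thus at least $1-(|\xi|/\delta)^t$ for $-\delta<\xi<0$, and $j_+>0$. The same argument applies to $j_-$, and the last assertion follows by reflection. □

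We can now give the main result. Let $p_1(x)=\int_0^xy\,p'(y)\,dy$.

**Theorem 6.3** *Consider a stable damped scheme.*

(i) *If $2r>\nu$, then in total variation*
$$\pi_h=\pi-2Jh^{\alpha_0}\,(p-\pi(p))\,\pi+o(h^{\alpha_0}).$$

(ii) *If the model is symmetric and $2r>\nu+1$, then in total variation*
$$\pi_h=\pi-2\rho h^{\alpha_1}\,(p_1-\pi(p_1))\,\pi+o(h^{\alpha_1}).$$

*Consequently, if $c_+/c_-\ne j_-/j_+$, the bias is $O(h)$ if and only if $2r\le\nu$. In a symmetric model it is $O(h)$ if and only if $2r\le\nu+1$.*

**Proof** Fix $\varepsilon>0$ and use Lemma 5.2 with $W\equiv1$. Let $\alpha=\alpha_0$ in case (i) and $\alpha=\alpha_1$ in case (ii), so that $\alpha<1$. By Theorem 5.3, uniformly over $|f|\le1$,
$$|e(f)+h^{-1}\pi_h(\mathcal Jg)|\le C_3\varepsilon h^\alpha+o(h^\alpha),\tag{23}$$
where $g=\mathcal G\tilde f$, $\tilde f=Q^Nf$, and $C_3$ does not depend on $\varepsilon$.

(i) Let $\Lambda=(p-\pi(p))\pi$, which is integrable because $p\pi=O(|x|^{-r-1})$. Integrating (11) by parts gives
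$$\Delta:=g(+\infty)-g(-\infty)=-2\Lambda(\tilde f).$$
Write $g=g(-\infty)+\Delta\mathbb 1_{\mathbb R_+}+g_0$, where $|g_0|\le C\langle x\rangle^{-r}$ by (12). By (19), the contribution of $g_0$ is $o(h^{\alpha_0})$. By (7) and (22), $R^\nu\pi_h(\mathcal J\mathbb 1_{\mathbb R_+})\to-J$. Hence, uniformly in $f$,
$$h^{-1}\pi_h(\mathcal Jg)=2Jh^{\alpha_0}\Lambda(\tilde f)+o(h^{\alpha_0}).$$

(ii) Here $2r>\nu+1>r+1$, so $r>1$, and $\Lambda=(p_1-\pi(p_1))\pi=O(|x|^{-r})$ is integrable. It suffices to take $f$ even, and we normalize $g$ so that $|g|\le C\langle x\rangle^{-r}$. Two integrations by parts give
$$\int g\,dx=-\int xg'\,dx=2\Lambda(\tilde f).$$

For $\xi$ in a compact subset of $\mathbb R_*$, $R$ times the density of $Q(R\xi,\cdot)$ at $y$ is bounded. It tends to $\gamma(\xi,0)$ uniformly for bounded $y$, and such $y$ lie outside $I_{R\xi}$ for small $h$. Also $Rg(R\xi)\to0$. It follows that
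$$R\,\mathcal Jg(R\xi)-\gamma(\xi,0)\int g\,dx\to0,$$
locally uniformly in $\xi$ and uniformly in $f$. By (18), $R|\mathcal Jg|\le C\bar z^{n_0+1}$. Applying (22) along arbitrary sequences $(h,f)$ on which $\int g$ converges, we obtain, uniformly in $f$,
$$h^{-1}\pi_h(\mathcal Jg)=2\rho h^{\alpha_1}\Lambda(\tilde f)+o(h^{\alpha_1}).$$

In both cases it remains to replace $\tilde f$ by $f$. The argument for (17) gives $\|vQ-v\|\to0$ for $v\in C_c^\infty$. This extends to all $v\in L^1$ because $Q$ is a contraction. So $|\Lambda(\tilde f)-\Lambda(f)|\le N\|\Lambda Q-\Lambda\|\to0$. Substitute in (23), let $h\to0$, and then let $\varepsilon\to0$.

The final assertions follow from these expansions, Theorem 5.3 and Proposition 6.2. □

In case (i), long moves carry a net mass of about $Jh^{\alpha_0}$ per unit time from the right tail to the left. The correction $p\pi$ is the solution of the stationary forward equation which carries this mass back at constant flux. In case (ii) the two flows cancel, and what remains is the effect of moves which land, almost uniformly, in the center.

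**Example 2 (ctd.)** If $q>q_*$, the bias of $D_h$ for the $t$ distribution is $O(h)$ exactly when $\theta\le(n+5)/4$. For larger $\theta$ its order is
$$\alpha_1=\frac{n+3-2\theta}{2\theta-2},$$
and its leading term is a positive multiple of $\pi-\pi^*$, where $\pi^*$ is the density proportional to $(n+x^2)^{1-\theta}$.

With $\theta=n/2$ and $n>5$, the diffusion is uniformly ergodic and $D_h$ is geometrically ergodic for every $h$. The order is nevertheless $3/(n-2)$, which for $n=32$ is $1/10$. □

**Example 3 A skewed target**

Multiply the $t$ density by $2+\tanh^3x$ and renormalize, keeping $a=(n+x^2)^\theta$. Then $b(0)=0$, $A_+=A_-$ and $c_+=3c_-$, so $J>0$ whenever $D_h$ is stable. For $n=9$ and $\theta=4$ the bias of $D_h$ has exact order $h^{1/2}$, against $h^{2/3}$ for the symmetric target. □

## 7 Choosing the diffusion and the scheme

For a stable damped scheme, any $r$ with $0<r\le\nu/2$ gives both a uniformly ergodic diffusion and first order bias. If a faster diffusion is wanted, the proofs suggest a remedy: stay at $x$ whenever the proposed move exceeds $\langle x\rangle/2$. Discarding large excursions or increments is a familiar way to stabilize a scheme [12, 6]. Here it also restores the order.

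**Theorem 7.1** *Suppose $0<r\le\nu-1$, and take any damped scheme, stable or not. Then $\tilde Q_h$ is geometrically ergodic for every $h>0$, and its invariant law satisfies $\|\tilde\pi_h-\pi\|\le Ch$.*

**Proof** Since $q\ge0$, the first claim is Proposition 3.2. For the second, apply Lemma 5.2 with $P=\tilde Q$, $k=0$ and $\varepsilon=1/2$. Then $\mathcal J=0$, so $\|\tilde\pi_h-\pi\|\le C\pi(\bar z)\le Ch$. □

This covers every chain $D_h$ in Examples 2 and 3, including those which are transient for all $h$, and it needs no Metropolis ratio.

**Remark** We have not shown that the $O(h)$ bounds are attained. Nor have we determined the order for asymmetric models with $J=0$, or treated the critical case $E\log|M|=0$. Theorem 4.2 does not apply to schemes which are tamed or projected at a radius much smaller than $R$, since these violate (4). Finally, the bound (12) for measurable $f$ is special to one dimension, so the multi-dimensional problem needs a different argument.

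## References

[1] K. Bisewski, D. Crommelin and M. Mandjes. Simulation-based assessment of the stationary tail distribution of a stochastic differential equation. *Proc. Winter Simulation Conference*, 2018.

[2] M. Borkovec and C. Klüppelberg. The tail of the stationary distribution of an autoregressive process with ARCH(1) errors. *Ann. Appl. Probab.*, 11:1220–1241, 2001.

[3] M. Brešar, A. Mijatović and G.O. Roberts. Ergodic central limit theorem for subgeometric Markov chains. arXiv:2512.18255.

[4] G. Fort and G.O. Roberts. Subgeometric ergodicity of strong Markov processes. *Ann. Appl. Probab.*, 15:1565–1589, 2005.

[5] M. Hefter and A. Jentzen. On arbitrarily slow convergence rates for strong numerical approximations of Cox–Ingersoll–Ross processes and squared Bessel processes. *Finance Stoch.*, 23:139–172, 2019.

[6] M. Hutzenthaler and A. Jentzen. Numerical approximations of stochastic differential equations with non-globally Lipschitz continuous coefficients. *Mem. Amer. Math. Soc.*, 236, 2015.

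[7] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 131:207–248, 1973.

[8] X. Liu and Z. Liu. Ergodic estimates of one-step numerical approximations for superlinear SODEs. arXiv:2510.21279.

[9] J.C. Mattingly, A.M. Stuart and M.V. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.*, 48:552–577, 2010.

[10] S.P. Meyn and R.L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, London, 1993.

[11] A. Mijatović and H. Xie. Tempered Langevin diffusions with polynomial-tailed targets: explosions, moment thresholds and ergodicity. arXiv:2610.30024.

[12] G.N. Milstein and M.V. Tretyakov. Numerical integration of stochastic differential equations with nonglobally Lipschitz coefficients. *SIAM J. Numer. Anal.*, 43:1139–1154, 2005.

[13] D.B. Nelson. Stationarity and persistence in the GARCH(1,1) model. *Econometric Theory*, 6:318–334, 1990.

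[14] T. Ozaki. A bridge between nonlinear time series models and nonlinear stochastic dynamical systems: a local linearization approach. *Statist. Sinica*, 2:113–135, 1992.

[15] G.O. Roberts and O. Stramer. Langevin diffusions and Metropolis–Hastings algorithms. *Methodol. Comput. Appl. Probab.*, 4:337–357, 2002.

[16] S. Sabanis. Euler approximations with varying coefficients: the case of superlinearly growing diffusion coefficients. *Ann. Appl. Probab.*, 26:2083–2105, 2016.

[17] T. Shardlow. Sticky CIR process with potential: invariant measure and exact sampling. arXiv:2605.13648.

[18] I. Shoji and T. Ozaki. Estimation for nonlinear stochastic differential equations by a local linearization method. *Stochastic Anal. Appl.*, 16:733–752, 1998.

[19] O. Stramer and R.L. Tweedie. Geometric and subgeometric convergence of diffusions with given stationary distributions, and their discretizations. Preprint, January 1997, whose numbering we follow. See also Langevin-type models I, *Methodol. Comput. Appl. Probab.*, 1:283–306, 1999.

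[20] D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.*, 8:483–509, 1990.
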